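# The Exact Minimax Regret of History-Aware Cache Placement under Storage Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server must choose which files to cache under a storage capacity and a time-averaged cost budget, learning popularities from offline logs and online feedback. Gao, Huang, Tang, Shao and Yang bounded the time-averaged regret of this problem by $O(1/V+1/T+\sqrt{(\log T)/(T+H_{\min})})$. Later work on bandits with offline data is tight up to logarithmic factors. We determine the minimax regret of large systems together with its leading constant in three regimes: arbitrary log lengths with ample capacity, short logs with any capacity-to-budget ratio above one, and long logs of equal length. In the first regime, the answer is a one-dimensional minimization in which each file's log enters through a single explicit function. We also give a finite-horizon bound that improves the original one for every system once $T\ge250$.

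## I. Introduction

In a fog-assisted IoT system, each edge fog server (EFS) stores part of a file library and earns a reward for the traffic that it serves locally. Popularities are unknown, and the server observes the demand only for files that it currently stores. It may also hold logs of past requests.

Gao *et al.* [1] modeled this as a constrained combinatorial bandit and proposed the scheme CPHBL. Consider an EFS with $K$ users, capacity $M$, budget $b$, unit storage cost $\alpha$, library size $S$, and at least $H_{\min}$ logged observations per file. Their main theorem states that

$$Reg(T)\le \frac{b^2+\alpha^2M^2}{2V}+\frac{4KM}{T}+2K\sqrt{\frac{6MS\log T}{T+H_{\min}}},\tag{1}$$

where $V$ is a tuning parameter.

Three questions remain. The first is how small the worst-case regret can be. The second is how much each file's log is worth, since (1) sees only the shortest one. The third is whether capacity in excess of the budget helps, since (1) grows with $M$. Write $m=\min\{M,b/\alpha\}$. Our contributions are as follows.

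- **Exact Value of History:** Let file $f$ have size $L_f$ and $H_f$ logged observations. In a large system with ample capacity, the minimax regret is
$$\frac K2\inf_{y>0}\Big\{my+\frac1{Ty}\sum_fL_f\,\mathsf B(H_fy^2)\Big\}+o\Big(K\sqrt{mS/T}\Big),$$
where $\mathsf B$ is an explicit function with $\mathsf B(0)=1/(2e)$. For long logs of equal length, we also find the exact leading term without assuming ample capacity.
- **Exact Value of Spare Capacity:** For short logs, we find the leading constant as a function of $M/m>1$.
- **Algorithm Design:** A scheme built from calibrated sequential tests attains the constants on the scale $\sqrt{mS/T}$. A simpler index scheme is optimal for long logs and improves (1) with no assumption on the size of the system.

Section II reviews related work and Section III gives the model. Sections IV and V present the schemes and their guarantees. Section VI concludes, and the appendices contain the proofs.

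## II. Related Work

**Online Control under Budgets:** CPHBL handles the budget with a virtual queue, which causes the term in $1/V$. Optimistic linear programs with randomized rounding are a known alternative [2], [3], and our index scheme uses them.

**Online Learning with History:** Shivaswamy and Joachims [4] incorporated logs into confidence bounds. The closest results are those of Cheung and Lyu [5], Sentenac *et al.* [6] and Zhou *et al.* [7]. They allow unequal log lengths, and [5], [7] also cover combinatorial actions and biased logs. Their worst-case bounds leave logarithmic gaps. Without logs and with unit sizes, the order $\sqrt{mS/T}$ is attained by mirror descent [8]. Ye *et al.* [9] obtain it up to a factor $\log m$ with the MOSS index [10].

**Exact Constants:** Limiting minimax risks have been studied for one and two arms [11], [12]. Exact Bayesian constants are known for infinitely many arms with a given prior [13]. Relaxations that decouple the arms go back to Whittle [14], and are asymptotically tight for known models [15].

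**Novelty of Our Work:** To our knowledge, no exact minimax constant was known for combinatorial bandits with logs and a time-averaged budget. Our tests are Wald's one-sided sequential tests [16], whose use for searching many sequences appears in [17]. Our first stage is standard accept/reject elimination [18]. The new steps are the identification of the least favorable demands, the calibration of the tests without a prior, and the matching lower bounds.

## III. System Model and Problem Formulation

### A. Basic Model

We use the model of [1]. Its EFSs do not interact, so upper bounds add over them. Our lower bounds also add, because they come from priors that can be drawn independently for each EFS. We therefore describe a single EFS.

The library $\mathcal F$ has $F$ files of integer sizes $L_f\le L_{\max}$. The *volume* of a set $\mathcal S$ is $L(\mathcal S)=\sum_{f\in\mathcal S}L_f$, and $S=L(\mathcal F)>M$.

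The demand $D_f(t)\in\{0,\dots,K\}$ has unknown mean $d_f$. Demand vectors are i.i.d. over slots, with arbitrary dependence between files. The log of $f$ consists of $H_f$ independent copies of $D_f(t)$, independent of the online demands.

In slot $t$ the EFS chooses $X(t)\in\{0,1\}^F$. It pays $C(t)=\alpha\sum_fL_fX_f(t)$, earns $\sum_fL_fD_f(t)X_f(t)$, and observes the demands of the cached files.

### B. Problem Formulation

A scheme, which may know $T$, is *admissible* if

$$\sum_fL_fX_f(t)\le M\quad\text{for all }t,\qquad \frac1T\sum_{t<T}\mathbb E\,C(t)\le b.\tag{2}$$

Repeating an admissible scheme in blocks of $T$ slots meets the long-run budget constraint of [1].

Let $\mathcal P$ be the set of vectors $x$ in the convex hull of the capacity-feasible placements such that $\alpha\sum_fL_fx_f\le b$. As in [1], the benchmark is the best stationary scheme:

$$Reg(T)=\max_{x\in\mathcal P}\sum_fL_fd_fx_f-\frac1T\sum_{t<T}\sum_fL_fd_f\,\mathbb EX_f(t).$$

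Let $x^*$ be a maximizer. The *minimax regret* $Reg^*(T)$ is the infimum over admissible schemes of the supremum of $Reg(T)$ over demand laws.

We rescale each observation to a *sample* $Y=2D/K\in[0,2]$, with mean $\mu_f$. We also put

$$T_0=mT/S,\qquad \Delta=T_0^{-1/2},\qquad \Lambda=\lceil\log(FT)\rceil.$$

Thus $T_0$ is the number of slots that each file would receive under equal sharing.

A sequence of systems is *large* if $M\ge m+2L_{\max}$ and each of $m/L_{\max}$, $S/m$ and $T_0$ tends to infinity faster than every power of $\Lambda$. In that case $m=b/\alpha$, and $x^*$ fills volume $m$ in order of popularity, with at most one fractional file.

## IV. Algorithm Design

### A. Problem Reformulation

Once storage has a price, each file poses a testing problem. Testing an unpopular file wastes budget, and rejecting a popular one forgoes reward. The following functions describe this tradeoff. For a standard normal $Z$ and $h\ge0$, let

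$$G(v,c)=\mathbb E\,(c-vh+\sqrt hZ)^+,\qquad p(v,c)=\mathbb E\min\{1,e^{-2v(c+vh+\sqrt hZ)}\},$$

$$\beta(z,h)=\max_{v>0,\ c\in\mathbb R}\ G(v,c)\Big(2-\frac{z}{v\,p(v,c)}\Big),\qquad z>0.\tag{3}$$

Rescaling $(v,c)$ gives $\beta(z,h)=\mathsf B(hz^2)/z$, where $\mathsf B=\beta(1,\cdot)$. Our two constants are

$$\Psi=\inf_{z>0}\Big\{z+\frac1S\sum_fL_f\,\beta(z,H_f/T_0)\Big\},\tag{4}$$

$$\gamma(\kappa)^2=\max_{A>0}\frac{(\kappa-1)A^2}{2\big(1+(\kappa-1)e^A\big)\log\frac{1+(\kappa-1)e^A}{\kappa}},\qquad\kappa>1.\tag{5}$$

### B. Cache Placement with History-Aware MOSS (CPHM)

A file with $i$ samples, logs included, and empirical mean $\bar Y_i$ has index

$$I_f=\min\Big\{2,\ \bar Y_i+2\sqrt{\log^+(T_0/i)/i}\Big\},$$

with $I_f=2$ if $i=0$. In each slot, CPHM maximizes $\sum_fL_fI_fx_f$ over $\mathcal P$ and draws a capacity-feasible placement with mean $x$.

### C. Sequential Tests

A *test* of file $f$ at *price* $\theta$ has parameters $(s_f,c_f,h_f)$. It draws a *rent* $\theta+s_f\Delta-\upsilon$, with $\upsilon$ uniform on $[0,1/T]$. A balance starts at $c_f/\Delta$, and each sample adds its value minus the rent.

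First, $\lceil h_fT_0\rceil$ logged samples are entered together, which gives the *opening balance*. New samples then follow one at a time. The test *fails* as soon as the balance, including the opening one, is nonpositive. It *passes* if it survives $\bar T=\lceil\Lambda^5T_0\rceil$ new samples. Its *length* is the number of new samples used.

There are two settings, each with a number of rounds $J$ and a load factor $\kappa$.

**Setting (a).** Take $J=1$ and $\kappa=\Lambda^4$. Given a tolerance $\iota>0$, choose $z$ and $h_f\le H_f/T_0$ from finite sets depending only on $\iota$, such that

$$z+\frac1S\sum_fL_f\beta(z,h_f)\le\Psi+\iota.\tag{6}$$

Appendix A shows that this is possible, and Lemma 1 there supplies $(s_f,c_f)$. Inside a test, replace each sample $Y$ by $2\,\mathrm{Bernoulli}(Y/2)\pm(\lambda_0-1)$, with a fair random sign and $\lambda_0$ as defined below. This keeps the mean and makes the variance close to one.

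**Setting (b).** Take $J=\Lambda^4$, $\kappa=(M-2L_{\max})/m$, $s_f=h_f=0$ and $c_f=\gamma(\kappa)/J$.

### D. Integrated Algorithm Design

Our second scheme, Cache Placement with Sequential Tests (CPST), specifies *nominal* placements $x(t)\in[0,1]^F$ with at most two fractional entries. File $f$ is actually cached whenever $\lfloor\sum_{t'\le t}x_f(t')\rfloor$ increases.

To *rotate* a set at volume $u$, lay its files on a circle as arcs of lengths $L_f$, and cover the next arc of length $u$ in each slot. The *level* of numbers $(y_f)$ at volume $u$ is the largest $\lambda$ with $L(\{f:y_f\ge\lambda\})\ge u$.

**Stage 1: Localization.** Start with $\mathcal A=\emptyset$ and $\mathcal U=\mathcal F$. Files in $\mathcal A$ stay cached for the rest of the horizon. Write $m'=m-L(\mathcal A)$ and $S'=L(\mathcal U)$. Phase $i=1,2,\dots$ has three steps.

1. Rotate $\mathcal U$ at volume $m'$ until each of its files has $4^i$ new samples.
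2. Let $\lambda_0$ be the level of their empirical means at volume $m'$, and let $\varrho_i=\sqrt{8\Lambda/4^i}$.
3. Move files with empirical mean above $\lambda_0+2\varrho_i$ to $\mathcal A$. Discard those below $\lambda_0-2\varrho_i$.

After the first phase with $4^i\ge T_0/\Lambda^2$, let $T_1$ be the time left. Go to Stage 2 if

$$S'm'T_1\ge SmT/\Lambda^2.\tag{7}$$

Otherwise continue the phases until the horizon ends.

**Stage 2: Calibration.** Assign the files of $\mathcal U$ independently and uniformly to $B=\Lambda^{100}$ groups. The first $\Lambda^{88}$ groups form the *pilot*. Rotate the pilot groups one after another at volume $m'$, collecting $2J\bar T$ new samples per file. Let $T'$ be the time then left.

Let $\lambda_1$ be the level of the pilot's empirical means at volume $m'$. Pilot files with empirical mean at least $\lambda_1$ are *fillers*.

Take a grid of mesh $T^{-3}$ in $[\lambda_0-\Lambda^3\Delta,\lambda_0+\Lambda^3\Delta]$. For each grid price, simulate $J$ tests of every pilot file on disjoint blocks of its new samples. These samples also stand in for the log. Compute

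$$\hat a_j=\frac{\Lambda^{12}}{m'}L(\text{pilot files passing one of tests }1,\dots,j),\qquad \hat r=\frac{\Lambda^{12}}{m'T'}\sum_{\text{pilot}}L_f\cdot(\text{length of test }1).$$

The predicted fraction of the remaining budget to be used is $U(\hat r,\hat a)$, where $a_0=0$ and

$$U(r,a)=a_J+r\sum_{j=1}^J\frac{\kappa-\min\{a_J,1\}}{\kappa-\min\{a_{j-1},1\}}.$$

Call a grid price *eligible* if it is at least $\lambda_1+3\Delta/\Lambda$. Choose the smallest eligible $\theta$ with $U(\hat r,\hat a)\le1-2\Lambda^{-4}$.

**Stage 3: Search and holding.** Run $J$ rounds. A round visits the groups in order, and completes a new test at price $\theta$ of every unaccepted file in a group before moving on. Files that pass are *accepted*.

Each search slot places nominal volume exactly $\kappa m'$ on $\mathcal U$. This goes first to files accepted in earlier rounds, then to the current group's unfinished tests in a fixed order, and then to arbitrary *padding* files.

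After round $J$, hold the accepted files. Add a constant volume of fillers, chosen so that Stage 3 spends total nominal volume $m'T'$ on $\mathcal U$.

If an instruction is impossible, or would take the total nominal volume above $mT$, the scheme *aborts* and caches nothing further.

### E. Computational Complexity

For CPHM, dynamic programming gives the best placement of each volume up to $M$. The upper concave envelope of these values gives the optimum as a mixture of two placements. This costs $O(FM)$ per slot, as for CPHBL. Given its test parameters, CPST runs in time polynomial in $F$ and $T$.

## V. Performance Analysis

### A. Storage Cost Constraints

**Theorem 1.** *CPHM is admissible, with $\mathbb E\,C(t)\le b$ in every slot. If $\kappa m+2L_{\max}\le M$, then CPST is admissible, with $\sum_{t<T}C(t)\le bT$ on every sample path.*

### B. Regret Bound

Let $\ell=\log^+(\min\{H_{\min},T\}/T_0)$.

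**Theorem 2.** *For every system and every horizon, CPHM satisfies*

$$Reg(T)\le Km\,\frac{8+\sqrt{\ell/2}}{\sqrt{\max\{H_{\min},T_0\}}}.$$

Theorems 1 and 2 are proved in Appendix B.

*Remark 2:* The last term of (1) is at least $\sqrt{12\log T}\,e^{\ell/2}Km/\sqrt{\max\{H_{\min},T_0\}}$. Since $8+\sqrt{\ell/2}\le8.1e^{\ell/2}$, our whole bound is below that term when $T\ge250$.

### C. Exact Minimax Regret

**Theorem 3.** *The following hold along every large sequence of systems.*

*(a) Arbitrary logs. If $M\ge\Lambda^5m$ and the logs of different files are independent, then for any log lengths $(H_f)$,*

$$Reg^*(T)=\Big(\frac\Psi2+o(1)\Big)K\sqrt{\frac{mS}T}.$$

*(b) Short logs. If $\max_fH_f=o(T_0)$ and $M/m\to\kappa_0\in(1,\infty)$, then*

$$Reg^*(T)=(\gamma(\kappa_0)+o(1))\,K\sqrt{\frac{mS}T}.$$

*(c) Long logs. If $H_f=H$ for all $f$ and $H/T_0\to\infty$, then*

$$Reg^*(T)=(1+o(1))\,Km\sqrt{\frac{\ell}{2H}}.$$

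*CPST attains (a), as $\iota\to0$, and (b). CPHM attains (c).*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

*Remark 3-1:* Without logs, $\Psi/2=1/\sqrt{2e}\approx0.429$. The corresponding coefficient in (1) is $\sqrt{24(M/m)\log T}$. If a fraction $\chi$ of the library has no logs and the rest has $H_f\gg T_0$, the constant becomes $\sqrt{\chi/(2e)}$, while (1) does not change.

*Remark 3-2:* Spare capacity helps because tests can be run earlier. At the ratio $M/m=2$ simulated in [1], formula (5) gives $\gamma(2)\approx0.467$. As $\kappa\to\infty$, $\gamma(\kappa)\to1/\sqrt{2e}$.

*Remark 3-3:* We do not determine the constant when the logs have length of order $T_0$ and $M/m\to\kappa_0<\infty$. For $\kappa_0>1$, our proofs place it between $\Psi/2$ and $\gamma(\kappa_0)$. The powers of $\Lambda$ in CPST are chosen to simplify the proof, so CPHM is the scheme suited to systems of moderate size.

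## VI. Conclusion

We found the exact leading term of the minimax regret of budgeted cache placement in three regimes, including arbitrary log lengths under ample capacity. In each regime, the least favorable demands hide a small volume of slightly more popular files in the library. The remaining case in Remark 3-3 is a natural next problem.

## Appendix A: Algorithm Development

Write $Q(v,c)=G(v,c)/v$.

**Lemma 1.** *The maximum in (3) is positive and attained. The function $\mathsf B$ is continuous on $[0,\infty]$, with $\mathsf B(0)=1/(2e)$ and $\mathsf B(\infty)=0$. At a maximizer $(v,c)$, put*

$$\delta^+=z/p,\qquad \delta^-=2v-\delta^+,\qquad s=v-\delta^-,\qquad w=Q/p,\qquad \xi=2v^2e^{-2cv}.$$

*Then $\delta^-=w\delta^+\xi$, $s\ge0$, and*

$$\sup_{u>s}(u-s)Q(u,c)=\delta^-Q(v,c)=\beta(z,h),\qquad \sup_{u\ge0}(u+s)p(u,c)=z.\tag{8}$$

*Proof.* For $h=0$ we have $G=c^+$ and $p=e^{-2vc^+}$. Hence $\beta(z,0)=\max_{c>0}c(2-2ezc)=1/(2ez)$. For $h>0$, taking $v=z$ and $c$ very negative gives a positive value.

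A positive value requires $vp>z/2$. Since $p\le\min\{1,e^{-2cv}\}$, this forces $v>z/2$ and $c\le1/(ez)$. It follows that $\mathsf B(h)\to0$ as $h\to\infty$.

Suppose also that $G\ge\epsilon>0$ and that $h$ is bounded. If $h\le\epsilon^2/4$, then $c\ge\epsilon/2$, which bounds $v$. Otherwise $c-vh$ is bounded below, which bounds both $c$ and $v$. So, locally uniformly in $h$, the maximization is over a compact set. This gives attainment and continuity.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, evaluated at $(c-vh)/\sqrt h$. For $h=0$ and $c>0$, read $\Phi=1$ and $\varphi=0$. Then

$$G=(c-vh)\Phi+\sqrt h\varphi,\qquad p=\Pr(c+vh+\sqrt hZ\le0)+e^{-2cv}\Phi.$$

Differentiation gives

$$Q_c=\Phi/v,\qquad Q_v=-\frac{c\Phi+\sqrt h\varphi}{v^2},\qquad p_c=-\xi Q_c,\qquad p_v=\xi Q_v.$$

The objective in (3) is $(2v-z/p)Q$. Stationarity in $c$ gives $\delta^-=w\delta^+\xi$. Stationarity in $v$ reads $2Q+\delta^-Q_v+w\delta^+p_v=0$, and its last two terms are equal. Therefore

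$$Q+\delta^-Q_v=0,\qquad p+\delta^+p_v=0.\tag{9}$$

Since $-Q_v\ge Q/v$, we get $\delta^-\le v$, that is, $s\ge0$. Also $v+s=\delta^+$, so (9) says that $u=v$ is a critical point of both functions in (8).

It remains to show that both functions are log-concave. We use the fact that tail integrals of log-concave functions are log-concave. The first function is $(1-s/u)G(u,c)$, a product of log-concave factors. For the second, the case $h=0$ is immediate. For $h>0$,

$$-p_v(u,c)=2e^{-2cu}\int_{uh}^\infty y\,\frac{e^{-(y-c)^2/(2h)}}{\sqrt{2\pi h}}\,dy$$

is log-concave on $u\ge0$, and hence so is its tail integral $p(u,c)$. ∎

**Rounding the logs.** The function $\beta$ decreases in $z$, and $\mathsf B$ is bounded. Restricting (4) to a suitable compact interval $[\epsilon,C]$ therefore changes its value by at most $\epsilon$. On $[\epsilon,C]\times[0,\infty]$, $\beta$ is uniformly continuous.

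Thus $\Psi$ changes arbitrarily little if all $H_f/T_0$ are rounded down to a sufficiently fine finite subset of $[0,\infty)$, or up to such a subset of $[0,\infty]$. The variable $z$ can likewise be restricted to a finite set. This justifies (6).

## Appendix B: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

The claim for CPHM follows from the definition of $\mathcal P$. Under CPST, a nominal placement has volume at most $\kappa m$, and rounding adds at most $2L_{\max}$. Each file's actual cumulative count is at most its nominal count. The abort rule keeps the total nominal volume at most $mT$. ∎

### B. Proof of Theorem 2

Write $H=H_{\min}$. Let $I_{f,i}$ be the index after $i$ samples, and let $\zeta_f=\sup_{i\ge H}(\mu_f-I_{f,i})^+$.

In each slot, the conditional mean of the placement has index value at least that of $x^*$. Both vectors have volume at most $m$. A file is cached at most once at each sample count. Hence, for every $z>0$,

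$$\frac{2Reg(T)}{Km}\le\max_f\mathbb E\zeta_f+z+\frac1{T_0}\max_f\sum_{i=H_f}^{H_f+T-1}\mathbb E(I_{f,i}-\mu_f-z)^+.\tag{10}$$

Centered samples are 1-subgaussian, so $\mathbb E(\bar Y_i-\mu_f-z)^+\le\int_z^\infty e^{-iu^2/2}du$.

*Case $H<T_0$.* Since $Reg(T)\le Km$, we may assume $T_0\ge64$. Lemma 9.3 of [19] states that, for running means $\bar W_i$ of independent centered 1-subgaussian variables, $T_0>1$ and $u>0$,

$$\Pr\Big(\exists i\ge1:\ \bar W_i+2\sqrt{\log^+(T_0/i)/i}+u\le0\Big)\le\frac{15}{T_0u^2}.$$

Integrating gives $\mathbb E\zeta_f\le2\sqrt{15}\,\Delta$. The sum in (10) is at most

$$2+2\int_0^{T_0}\sqrt{\log(T_0/y)/y}\,dy+\int_z^\infty\frac{2\,du}{u^2}=2+2\sqrt{2\pi T_0}+\frac2z.$$

With $z=\sqrt2\Delta$, the right side of (10) is at most $16\Delta$.

*Case $H\ge T_0$.* The bonus vanishes. Ville's inequality gives $\Pr(\zeta_f>u)\le e^{-Hu^2/2}$, so $\mathbb E\zeta_f\le\sqrt{\pi/(2H)}$. Take $z=\sqrt{2(1+\ell)/H}$. The sum in (10) is at most

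$$\min\{T,1+2/z^2\}\int_z^\infty e^{-Hu^2/2}du\le2\min\{T,H\}\frac{e^{-1-\ell}}{\sqrt{2H}}=\frac{\sqrt2\,T_0}{e\sqrt H}.$$

The right side of (10) is therefore at most $(4+\sqrt{2\ell})/\sqrt H$. ∎

## Appendix C: Proof of the Upper Bounds in Theorem 3

Part (c) follows from Theorem 2, since $\ell\to\infty$. For the other parts, call $2T\,Reg(T)/K$ the *loss*, and put $R_0=mT\Delta=S/\Delta$. We show that the loss is at most $(\Psi+\iota+o(1))R_0$ in setting (a), and $(2\gamma(\kappa)+o(1))R_0$ in setting (b). This suffices because $\iota$ is arbitrary and $\gamma$ is continuous.

Rounding nominal placements costs at most $2S=o(R_0)$. An event of probability $O(1/T)$ costs $O(m)=o(R_0)$.

### A. Bounding the Loss of Localization

By Hoeffding's inequality, with probability $1-O(1/T)$ all empirical means in each phase $i$ are accurate to within $\varrho_i$. We work on this event.

Let $\lambda^*$ be the level of $(\mu_f)$ at volume $m$. Levels are 1-Lipschitz in the maximum norm. By induction, $|\lambda_0-\lambda^*|\le\varrho_i$, files in $\mathcal A$ have $\mu_f>\lambda^*$, and discarded files have $\mu_f<\lambda^*$. Thus $x^*$ equals one on $\mathcal A$ and has volume $m'$ on $\mathcal U$. Files left in $\mathcal U$ satisfy $|\mu_f-\lambda_0|\le3\varrho_i$.

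Phase $i$ spends volume $O(S'4^i)$ on $\mathcal U$, at a loss of $O(\varrho_i)$ per unit. The loss up to the check (7) is therefore $O(S\sqrt{T_0/\Lambda})=o(R_0)$. If (7) fails, the remaining loss is

$$O\Big(\sum_i\min\{S'4^i,m'T_1\}\varrho_i\Big)=O\big(\sqrt{\Lambda S'm'T_1}\big)=o(R_0).$$

From now on, condition on an accurate Stage 1 that satisfies (7). Then $|\mu_f-\lambda_0|\le\Lambda^2\Delta$ on $\mathcal U$. Each of $S'/S$, $m'/m$, $T_1/T$ and $m'T_1/(mT)$ is at least $\Lambda^{-2}$.

### B. Accuracy of Calibration

At price $\theta$, let $\pi_f$ be the failure probability of a test of $f$, and let $\nu_f$ be its mean length. Put $l_f=L_f/m'$ and define

$$a_j=\sum_{\mathcal U}l_f(1-\pi_f^j),\qquad r=\frac1{T'}\sum_{\mathcal U}l_f\nu_f,\qquad t_j=\frac r{\kappa-a_{j-1}},\qquad t_+=\sum_{j=1}^Jt_j.$$

When $a_J\le1$, we have $U(r,a)=a_J+(\kappa-a_J)t_+$.

**Lemma 2.** *With probability $1-O(1/T)$, CPST does not abort and the following hold.*

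1. *Stage 2 loses $o(R_0)$.*
2. *The chosen price has $U(r,a)\le1-\Lambda^{-4}$, and round $j$ lasts $(t_j+O(\Lambda^{-20}))T'$ slots.*
3. *Charge $(\theta-\mu_f)^+$ per unit of volume given to $f$ as padding, filler or accepted file. The total charge is $o(R_0)$.*

*Proof.* Call $f$ a *candidate* at $\theta$ if $\mu_f>\theta-2\Delta/\Lambda$. Any other file has drift at most $-\Delta/\Lambda$, so it passes a test with probability $e^{-\Omega(\Lambda^3)}$. There are at most $T^4$ grid prices. We may thus assume that no noncandidate ever passes, and noncandidates contribute less than $1/T$ to each $a_j$. Similarly, we may assume that all pilot means are accurate to within $\Delta/\Lambda$.

*The groups are balanced.* Fix weights $\omega_f\in[0,1]$ and let $W=\sum_{\mathcal U}l_f\omega_f$. Bernstein's inequality gives, for each group,

$$\Big|B\sum_{f\in\text{group}}l_f\omega_f-W\Big|\le\Lambda^{-40}(1+W),\tag{11}$$

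except with probability $2\exp(-\Lambda^{-80}/(3B\max_fl_f))$. Since the system is large, we may assume (11) for all groups and grid prices, with weights $1$, $\mathbf 1\{f\text{ is a candidate}\}$, $1-\pi_f^j$ and $\nu_f/\bar T$.

In particular, each group has volume between $m'$ and $2S'/B$. Stage 2 spends volume $O(\Lambda^{-12}SJ\bar T)=O(mT/\Lambda^3)$ on $\mathcal U$, at a loss of at most $2\Lambda^2\Delta$ per unit. This proves item 1. It also gives $T'\sim T_1$ and $r\le S'\bar T/(m'T')=O(\Lambda^7)$.

*The estimates are accurate.* Call a price *thin* if its candidates have volume at most $2\Lambda^{12}m'$. At an eligible price, pilot candidates have empirical mean above $\lambda_1$, so their volume is less than $m'$. By (11), every eligible price is thin.

Given the partition, different pilot groups are observed in disjoint slots and are independent. At a thin price, each group's candidates contribute $O(\Lambda^{-76})$ to $\hat a_j$, and each group contributes $O(\Lambda^{-76})$ to $\hat r$. Hoeffding's inequality over the $\Lambda^{88}$ groups, together with (11), gives

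$$|\hat a_j-a_j|,\ |\hat r-r|\le\Lambda^{-20}$$

at all thin prices simultaneously. Since $\kappa-1$ is bounded away from zero, $U$ has Lipschitz constant $O(J\Lambda^7)$ in the maximum norm on the relevant range. Its estimate is thus accurate to $O(\Lambda^{-9})$.

*A suitable price is chosen.* At the top grid price there are no candidates, and Wald's identity gives $J\nu_f=O(T_0/\Lambda^3)$. So $U=O(1/\Lambda)$ there, and the selection rule succeeds. The chosen price has $U\le1-\Lambda^{-4}$.

Moving one grid step changes the law of the rent by at most $T^{-2}$ in total variation. Since $S/m'\le\Lambda^2T$, it changes $U$ by $o(\Lambda^{-4})$. By minimality of $\theta$,

$$\theta\le\lambda_1+4\Delta/\Lambda\qquad\text{or}\qquad U\ge1-3\Lambda^{-4}.\tag{12}$$

*The search follows the prediction.* For this step, imagine that any tests interrupted by an abort or by the horizon are completed with extra samples. Reveal the $JB$ group visits in order. Given the past, a tested file has failure probability $\pi_f$ and mean length $\nu_f$, whatever its dependence on the rest of its group. In setting (a), this uses the independence of the logs, which have not been read before.

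Consider the Doob martingale of the candidate volume accepted by round $j$, divided by $m'$. A visit changes only the terms of its own group, so the increments are $O(\Lambda^{-88})$. By Azuma's inequality, the accepted volume is $(a_j+O(\Lambda^{-20}))m'$.

The same inequality shows that the total size-weighted test length in a round is $(r+O(\Lambda^{-20}))m'T'$. Here, omitting already accepted files changes the sum of conditional means by only $O(m'\bar T)$.

The nominal time given to a test differs from its length by at most one. Padding occurs only when all unfinished tests of a group run at full rate, and hence for at most $\bar T$ slots per visit. Both $S'/(m'T')$ and $JB\bar T/T'$ are smaller than every power of $1/\Lambda$. This gives the round lengths in item 2.

The search and the subsequent holding of accepted files therefore use a fraction $U+o(\Lambda^{-4})<1$ of $m'T'$. So the search ends in time. The required holding volume lies between the accepted volume and $m'$, and the fillers have volume at least $m'$. Thus there is no abort.

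*The charges are small.* Accepted files are candidates, so their charge is at most $2mT\Delta/\Lambda$. Every file is charged at most $2\Lambda^3\Delta$ per unit, which makes the padding negligible. In the first case of (12), fillers are charged at most $5\Delta/\Lambda$ per unit. In the second, their total volume is at most $4\Lambda^{-4}mT$. This proves item 3. ∎

### C. Decomposing the Loss

Let $N_f$ be the nominal time of $f$ in Stage 3. Since $\sum_{\mathcal U}L_fN_f=m'T'=T'\sum_{\mathcal U}L_fx_f^*$, the loss of this stage is

$$\sum_{\mathcal U}L_f(T'x_f^*-N_f)(\mu_f-\theta)\le\underbrace{\sum_{\mathcal U}L_f(\theta-\mu_f)^+N_f}_{E_1}+\underbrace{\sum_{\mathcal U}L_fx_f^*(\mu_f-\theta)^+(T'-N_f)}_{E_2}.$$

Below, expectations are conditional on Stages 1 and 2, and $E_1,E_2$ are set to zero outside the event of Lemma 2. Item 3 gives

$$\mathbb EE_1\le J\sum_{\mathcal U}L_f(\theta-\mu_f)^+\nu_f+o(R_0).\tag{13}$$

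An accepted file is cached in all later rounds and during holding. Item 2 therefore gives

$$\mathbb EE_2\le T'\sum_{\mathcal U}L_fx_f^*(\mu_f-\theta)^+\Big[\sum_{j=1}^Jt_j\pi_f^{j-1}+(1-t_+)\pi_f^J\Big]+o(R_0).\tag{14}$$

### D. Setting (a)

The modified samples lie in $[-1,3]$. They have mean $\mu_f$ and variance $1-(\mu_f-1)^2+(\lambda_0-1)^2=1+o(1)$. There are finitely many triples $(s,c,h)$. Fix one, and condition on $\upsilon$.

Suppose $\mu_f<\theta$, and write the drift of the balance as $-u\Delta$. Then $\theta-\mu_f=(u-s)\Delta+\upsilon$, and $\upsilon\bar T\le1$. If $u>s$, Wald's identity bounds $u\Delta$ times the mean length by $\mathbb E(\text{opening balance})^++O(1)$. By the central limit theorem in Wasserstein distance, this is at most $(G(u,c)+o(1))/\Delta$, uniformly in $u$. Hence (8) gives

$$(\theta-\mu_f)^+\nu_f\le(\beta(z,h_f)+o(1))/\Delta.\tag{15}$$

Suppose $\mu_f>\theta$, and write the drift as $u\Delta$, so that $\mu_f-\theta\le(u+s)\Delta$. For $u>0$, Ville's inequality gives

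$$\Pr(\text{the balance is nonpositive after some }i\ge tT_0\text{ samples})\le e^{-cu/4-u^2t/8},\tag{16}$$

where $i$ counts logged samples too. There are three ranges of $u$.

- For $u\le\epsilon$, use $\pi_f\le1$ and $s\le z$. The latter is (8) at $u=0$.
- For $u$ in a compact subset of $(0,\infty)$, use Donsker's theorem, with (16) controlling late failures. The failure probability is at most $o(1)$ plus the probability that $c+ut+W_t\le0$ for some $t\ge h$, where $W$ is Brownian motion. That probability is $p(u,c)$.
- As $u\to\infty$, (16) with $t=h$ shows that $(u+s)\pi_f\to0$, because $h>0$ or $c>0$.

Together with (8), these give, uniformly in $f$ and $\theta$,

$$(\mu_f-\theta)^+\pi_f\le(z+o(1))\Delta.\tag{17}$$

Finally, $t_1\le1/\kappa=\Lambda^{-4}$, so the search term in (14) is $O(R_0/\Lambda)$. Substituting (15) and (17) into (13) and (14), and using (6), bounds the loss by $(\Psi+\iota+o(1))R_0$.

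### E. Setting (b)

Put $k=\kappa-1$ and

$$I(A)=\int_0^A\frac{da}{k+e^{-a}},\qquad t^*(A)=\frac1{1+ke^A}.$$

Then $2\gamma(\kappa)^2=\max_AA^2t^*/I$ and $(1-t^*)e^{-A}=kt^*$. Define $p_j=\sum_{\mathcal U}l_fx_f^*\pi_f^j$ and $e_j=p_{j-1}-p_j$.

**Lemma 3.** *If $U(r,a)\le1-\Lambda^{-4}$, then*

$$\sum_{j=1}^Jt_je_j+(1-t_+)e_{J+1}\le(2\gamma(\kappa)^2+o(1))/J.$$

*Proof.* The weights $l_fx_f^*$ sum to one, so $(p_j)$ is the moment sequence of a variable in $[0,1]$. In particular, $e_j$ is nonincreasing.

Let $q_j=1-a_j$. The difference $p_j-q_j=\sum l_f(1-x_f^*)(1-\pi_f^j)$ is nonnegative and nondecreasing. Write $p_J=e^{-A}$. Since $q_J\ge\Lambda^{-4}$, we have $A/J\to0$. If $A=0$, all $e_j$ vanish, so assume $A>0$. The condition $U\le1$ gives

$$t_+\le\frac{q_J}{k+q_J}\le t^*(A).$$

Let $\omega_j=1/(k+p_{j-1})$ and $\bar e=\sum_{j\le J}\omega_je_j/\sum_{j\le J}\omega_j$. The ratio $t_j/\omega_j=r(k+p_{j-1})/(k+q_{j-1})$ is nondecreasing. Chebyshev's sum inequality therefore gives $\sum t_je_j\le t_+\bar e$. As $\bar e\ge e_{J+1}$, the quantity to be bounded is at most $t^*\bar e+(1-t^*)e_{J+1}$.

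Lyapunov's moment inequality gives $p_j\le e^{-Aj/J}$ for $j\le J$, and $p_{J+1}\ge e^{-A(J+1)/J}$. Hence

$$\sum_{j\le J}\omega_j\ge e^{-A/J}\frac JA\,I,\qquad e_{J+1}\le\frac AJe^{-A}.$$

Moreover, $\sum_{j\le J}\omega_je_j\le\int_{e^{-A}}^1\frac{dy}{k+y}=A-kI$. Combining these bounds,

$$t^*\bar e+(1-t^*)e_{J+1}\le e^{A/J}\frac{At^*}J\Big(\frac{A-kI}I+k\Big)=e^{A/J}\frac{A^2t^*}{JI}.\qquad∎$$

Write $\gamma=\gamma(\kappa)$. Wald's identity gives $(\theta-\mu_f)^+\nu_f\le\gamma/(J\Delta)+O(1)$. So (13) is at most $(\gamma+o(1))R_0$.

Ville's inequality gives $\pi_f\le\exp(-2\gamma(\mu_f-\theta)^+/(J\Delta))$. The exponent is $O(1/\Lambda)$, so

$$(\mu_f-\theta)^+\le(1+o(1))\frac{J\Delta}{2\gamma}(1-\pi_f).$$

By Lemma 3, (14) is also at most $(\gamma+o(1))R_0$. This completes the upper bounds. ∎

## Appendix D: Proof of the Lower Bounds in Theorem 3

### A. A Single-File Inequality

We use demands that are independent across files, with samples in $\{0,2\}$. Each file is independently *good* or *bad*, and its type determines its mean.

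Fix a file $f$ and an admissible scheme. Let $P_1$ and $P_0$ be the laws of the interaction given that $f$ is good and bad, respectively. Let $\mathrm{kl}$ be the Kullback–Leibler divergence of one bad sample from one good sample. Let $N_f(t)=\sum_{t'<t}X_f(t')$. Let $Z_t$ be the good-to-bad likelihood ratio of the samples of $f$ seen before slot $t$, log included. For $\eta>0$, define

$$\psi_\eta(y)=\min\{y,\eta\}+\eta\log^+(y/\eta).$$

**Lemma 4.** *For every $t$ and every $\eta>0$,*

$$P_1(X_f(t)=0)+\eta\,\mathrm{kl}\,\mathbb E_0N_f(t)\ge\mathbb E_0\psi_\eta(Z_0)-\sqrt{2\eta P_0(X_f(t)=1)}.$$

*Proof.* We have $\psi_\eta(y)\le y$ and $\psi_\eta(y)^2\le2\eta y$. A change of measure and the Cauchy–Schwarz inequality give

$$P_1(X_f(t)=0)=\mathbb E_0[Z_t;X_f(t)=0]\ge\mathbb E_0\psi_\eta(Z_t)-\sqrt{2\eta P_0(X_f(t)=1)}.$$

As a function of $\log y$, $\psi_\eta$ is convex with slope in $[0,\eta]$. Wald's identity gives $\mathbb E_0[\log(Z_t/Z_0)\mid Z_0]=-\mathrm{kl}\,\mathbb E_0[N_f(t)\mid Z_0]$. The tangent at $\log Z_0$ now yields the claim. ∎

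Put $\rho=m/S=T_0/T$. In each prior below, the good files have expected volume $(1+o(1))m$. The variance of this volume is $O(mL_{\max})=o(m^2)$. All nonzero means are $1+O(\varepsilon)$, where $\varepsilon\to0$, and the files with nonzero mean have volume at least $m$.

Taking the good files and adjusting the volume to $m$ shows that the expected benchmark per slot, in rescaled units, is at least

$$m+\mathbb E\sum_{f\text{ good}}L_f(\mu_f-1)-o(m\varepsilon).\tag{18}$$

### B. Part (a)

Longer logs can only help. By Appendix A, we may round $H_f/T_0$ up to values $h_f$ in a finite subset of $[0,\infty]$. Files with $h_f=\infty$ get zero demand, and we set $w=\beta=0$ for them.

Pass to a subsequence along which the volume fractions of these classes converge. A bar will denote the limiting average over classes. If the limit of $\Psi$ is zero, there is nothing to prove. Otherwise $z+\bar\beta(z)$ has a minimizer $z^*>0$.

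The objective in (3) is affine in $z$ with slope $-w$, so $-w$ is a subgradient of $\beta(\cdot,h)$. For small $\iota>0$, the maximizers at $z^*-\iota$ therefore have $\bar w\ge1$, and those at $z^*+\iota$ have $\bar w\le1$. Split every class between these two choices, in a common proportion that makes the average of $w$ equal to one. Each file now has a value $z_f$ and the corresponding parameters from Lemma 1, and

$$\frac1S\sum_fL_fw_f\to1,\qquad\frac1S\sum_fL_f\big(w_fz_f+\beta(z_f,h_f)\big)\ge\Psi-2\iota-o(1).\tag{19}$$

For $h_f<\infty$, make $f$ good with probability $\rho w_f$. Its mean is $1+\delta_f^+\Delta$ if it is good and $1-\delta_f^-\Delta$ if it is bad. Define

$$\mathcal D_f=\frac1T\sum_{t<T}P_1(X_f(t)=0),\qquad\mathcal N_f=\mathbb E_0N_f(T)/T_0.$$

By the budget constraint, the expected total reward is at most $mT+\mathbb E\sum_fL_f(\mu_f-1)N_f(T)$. With (18), the average loss under the prior is therefore at least

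$$\frac{R_0}S\sum_{f:h_f<\infty}L_f\Big[w_f\delta_f^+\mathcal D_f+(1-\rho w_f)\delta_f^-\mathcal N_f\Big]-o(R_0).\tag{20}$$

Fix $f$ and drop its subscript. The two means differ by $2v\Delta$. Hence $T_0\,\mathrm{kl}\to2v^2$, and under $P_0$, $\log Z_0$ converges in law to $2v(\sqrt hZ-vh)$.

Take $\eta=e^{-2cv}$. In the limit, the two terms of $\psi_\eta(Z_0)$ have means $p$ and $2v\eta G=\xi Q$. Average Lemma 4 over $t$ and apply Fatou's lemma to obtain

$$\mathcal D+(\xi+o(1))\mathcal N\ge p+\xi Q-o(1)-\sqrt{2\eta\rho\mathcal N}.$$

The last term is $o(1)(1+\mathcal N)$, so $\mathcal D+\xi\mathcal N\ge p+\xi Q-o(1)$. Multiplying by $w\delta^+$ and using Lemma 1 gives

$$w\delta^+\mathcal D+\delta^-\mathcal N\ge wz+\beta(z,h)-o(1).$$

The error is uniform because there are finitely many classes. By (19) and (20), the loss is at least $(\Psi-2\iota-o(1))R_0$. Let $\iota$ and the rounding error tend to zero. This argument did not use $M\ge\Lambda^5m$.

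### C. Part (b)

Make each file good with probability $\rho$, with means $1\pm\varepsilon$. Define

$$g(t)=\sum_f\frac{L_f}SP_1(X_f(t)=1),\qquad u(t)=\sum_f\frac{L_f}mP_0(X_f(t)=1),$$

$$\mathcal D(s)=\frac1T\int_0^{sT}\big(1-g(\lfloor t\rfloor)\big)\,dt.$$

The expected total reward is at most $(1-\varepsilon)mT+2\varepsilon m\sum_tg(t)$. By (18), the average regret under the prior is at least

$$Km\varepsilon\,(\mathcal D(1)-o(1)).\tag{21}$$

The expected volume in slot $t$ is $m(g(t)+(1-\rho)u(t))$. The two constraints in (2) therefore imply

$$\frac{1-\rho}T\sum_{t'<t}u(t')\le\min\Big\{\Big(\frac Mm-1\Big)\frac tT+\mathcal D(t/T),\ \mathcal D(1)\Big\}.\tag{22}$$

Let $k=\kappa_0-1$, let $A$ maximize (5), and define $I$ and $t^*$ as in Appendix C-E. Put $\sigma=I(A)/t^*(A)$ and $\varepsilon=\Delta\sqrt{\sigma/2}$, so that $T_0\,\mathrm{kl}\to\sigma$.

For $\eta=e^{-a}\le1$, the tangent at $\log y=0$ gives $\mathbb E_0\psi_\eta(Z_0)\ge\eta(1+a-H_f\,\mathrm{kl})$. Average Lemma 4 with weights $L_f/S$, taking $a=\mathrm{kl}\cdot(\max_fH_f+\rho\sum_{t'<t}u(t'))$. This gives

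$$1-g(t)\ge e^{-a}-\sqrt{2\rho u(t)}.$$

The last term tends to zero uniformly in $t$. The functions $\mathcal D$ are 1-Lipschitz, so every subsequence has a uniformly convergent subsequence. By (22), any limit satisfies

$$\mathcal D'(s)\ge\exp\big(-\sigma\min\{ks+\mathcal D(s),\mathcal D(1)\}\big)\quad\text{a.e.}$$

Suppose that $\sigma\mathcal D(1)<A$. The function $y(s)=\sigma(ks+\mathcal D(s))$ satisfies $y'\ge\sigma(k+e^{-y})$. Hence $I(y(s))\ge\sigma s$, and $y(t^*)\ge A$. Also $\mathcal D'\ge e^{-A}$ throughout. Therefore

$$\sigma\mathcal D(1)\ge A-\sigma kt^*+\sigma(1-t^*)e^{-A}=A,$$

a contradiction. So $\mathcal D(1)\ge A/\sigma$, and (21) is at least

$$\Big(\frac A{\sqrt{2\sigma}}-o(1)\Big)Km\Delta=(\gamma(\kappa_0)-o(1))\,K\sqrt{mS/T}.$$

### D. Part (c)

Use the prior of part (b), now with $2H\varepsilon^2=(1-2\iota)\ell$ for a fixed $\iota\in(0,1/2)$. Here $\ell\to\infty$, and $\varepsilon\to0$ because $\ell\le\log H$. Inequalities (21) and (22) still hold.

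Take $\eta=e^{(1-\iota)\ell}$. Under $P_1$, $\log Z_0$ has mean $(1-2\iota+o(1))\ell$ and variance $O(\ell)$. Thus $\mathbb E_0\psi_\eta(Z_0)\ge P_1(Z_0\le\eta)\to1$.

Average Lemma 4 over slots, and over files with weights $L_f/S$. By (22),

$$\mathcal D(1)\ge1-o(1)-O(\eta\,\mathrm{kl}\,T_0)-O(\sqrt{\eta\rho}).$$

Both $T_0/H$ and $\rho$ are at most $e^{-\ell}$. The two error terms are therefore $O(\ell e^{-\iota\ell})$ and $O(e^{-\iota\ell/2})$, and $\mathcal D(1)\to1$. By (21),

$$Reg^*(T)\ge(1-o(1))\,Km\sqrt{\frac{(1-2\iota)\ell}{2H}}.$$

Letting $\iota\to0$ completes the proof of Theorem 3. ∎
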